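# An Exact Expansion for Smooth Bilevel Sparse Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group Lasso can be solved by minimizing a smooth non-convex function $f$, obtained by factorizing the unknown and eliminating one factor. The main theorem of Poon and Peyré on this method gives the gradient and Hessian of $f$, bounds the spectrum of the Hessian, and shows that each stationary point is a global minimum or a strict saddle. We prove the whole theorem, with the same constants, from one exact formula for $f(w)-f(v)$, which comes from expanding a square. For $w$ near $v$, the formula displays both derivatives. For arbitrary $w$, it certifies global optimality. The proof uses only linear algebra and the uniqueness of Taylor expansions.

## 1 Introduction

Given a design matrix $X\in\mathbb R^{m\times n}$, observations $y\in\mathbb R^m$ and a parameter $\lambda>0$, the group Lasso is the problem

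$$
\min_{\beta\in\mathbb R^n}\ \Phi(\beta)\triangleq\sum_{g\in\mathcal G}\|\beta_g\|+\frac1{2\lambda}\|X\beta-y\|^2. \tag{$\mathcal P_\lambda$}
$$

Here $\mathcal G$ splits $\{1,\dots,n\}$ into $k$ disjoint groups, and singleton groups give the Lasso. We write $X_g$ for the columns of $X$ in the group $g$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. No assumption is made on $X$ or $y$.

Poon and Peyré [1] substitute $\beta=v\odot_{\mathcal G}u\triangleq(v_gu_g)_g$, with $v\in\mathbb R^k$ and $u\in\mathbb R^n$, and minimize the projected function

$$
f(v)\triangleq\min_{u\in\mathbb R^n}G(u,v),\qquad
G(u,v)\triangleq\frac12\|v\|^2+\frac12\|u\|^2+\frac1{2\lambda}\|X(v\odot_{\mathcal G}u)-y\|^2. \tag{1}
$$

Their main theorem [1, Theorem 3], restated below as Theorem 2, justifies this approach: $f$ is smooth, its Hessian is explicit and bounded, and it has a direction of negative curvature at every non-optimal stationary point.

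The idea of the present note is to compare two values of $f$ before taking any derivative. The difference $f(w)-f(v)$ is a linear form in the increments $w_g^2-v_g^2$, plus an explicit square. Every assertion of the theorem can be read from these two terms.

**Comparison with existing arguments.** The proof in [1, Appendix C] is the only proof of the full statement that we know of. It obtains the gradient from a theorem on parametric minimization, and differentiates the inner solution by the implicit function theorem. It then computes the three blocks of $\nabla^2G$, splits them along the support of $v$, and simplifies their Schur complement. Global optimality is obtained separately, from the optimality conditions of the non-smooth problem $(\mathcal P_\lambda)$ and its equivalence with (1).

A second proof can be assembled from the works reviewed below. One writes $f(v)=F(v\odot v)$ using the closed form of ridge regression, differentiates a matrix inverse twice, and applies the second order chain rule. One then checks that $F$ is convex and invokes the sufficiency of the Karush–Kuhn–Tucker conditions on $\mathbb R^k_+$.

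Our proof starts from the same closed form, and replaces all the later steps just listed by a two-line computation. It differentiates neither the inner solution nor a matrix inverse. It also needs no convexity of $F$ and no optimality conditions for constrained or non-smooth problems.

**Contributions.** Section 2 recalls the closed form of $f$, with its proof. Section 3 establishes the exact expansion and deduces the theorem. The theorem is due to Poon and Peyré, and our contribution is the shorter proof. Appendix A, which that proof does not need, applies the same computation to the trace norm.

### 1.1 Related works

**Hadamard parametrizations.** Hoff [2] studies the factorization of the Lasso together with alternating minimization. Poon and Peyré extend the projected formulation to analysis priors in [3]. Ouyang, Liu, Pong and Wang [4, Proposition 3.3] prove the strict saddle property for the unprojected $\ell_1$ model with any convex $C^2$ loss. They argue through the optimality conditions of the $\ell_1$ problem.

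**Squared variables.** It is classical that second order conditions for $v\mapsto F(v\odot v)$ imply first order conditions for $F$ on the non-negative orthant. See Ding and Wright [5, Theorem 2.3] and their references, [6] for the simplex, and [7] for semidefinite matrices. Together with [1], these are the closest works to ours. Like them, we find negative curvature along a coordinate where $v$ vanishes.

**Ridge regression and kernel learning.** Lemma 1 is the standard dual form of ridge regression [8], and its linear system appears in [1, Corollary 1]. The convex function $F$ is familiar in kernel learning [9, 10], has a counterpart in Bayesian optimal design [11], and serves as a numerical baseline in [1, Section 4.1]. The algebra behind Theorem 1 is also classical: it amounts to the resolvent identity applied twice. We have not seen it used to analyze the landscape of (1).

## 2 Quadratic formulation of the projected function

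For $v\in\mathbb R^k$, let $A_v\triangleq(v_gX_g)_{g\in\mathcal G}\in\mathbb R^{m\times n}$, so that $A_vu=X(v\odot_{\mathcal G}u)$. Set

$$
M_v\triangleq\lambda\,\mathrm{Id}+A_vA_v^\top=\lambda\,\mathrm{Id}+\sum_g v_g^2X_gX_g^\top\ \succeq\ \lambda\,\mathrm{Id}.
$$

The inner problem in (1) is a ridge regression, so it has a unique solution $u$. We associate with $v$ the quantities

$$
\alpha\triangleq\frac1\lambda(A_vu-y),\qquad \xi_g\triangleq X_g^\top\alpha,\qquad s_g\triangleq1-\|\xi_g\|^2 .
$$

The vector $\xi$ is the same as in [1]. Throughout, $u$, $\alpha$, $\xi$ and $s$ refer to the point $v$.

**Lemma 1.** *For every $v\in\mathbb R^k$, one has $y=-M_v\alpha$ and*

$$
2f(v)-\|v\|^2=\langle\alpha,M_v\alpha\rangle=\langle y,M_v^{-1}y\rangle. \tag{2}
$$

*Proof.* The normal equation of the inner problem is $u=-A_v^\top\alpha$. Hence $y=A_vu-\lambda\alpha=-M_v\alpha$, and $2f(v)-\|v\|^2=\|A_v^\top\alpha\|^2+\lambda\|\alpha\|^2=\langle\alpha,M_v\alpha\rangle$. Substituting $\alpha=-M_v^{-1}y$ gives the last equality. ∎

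## 3 Theoretical analysis

We begin with the exact expansion.

**Theorem 1.** *For all $v,w\in\mathbb R^k$,*

$$
f(w)-f(v)=\frac12\sum_g s_g\,(w_g^2-v_g^2)+\frac12\langle r,M_w^{-1}r\rangle,
\quad\text{where}\quad r\triangleq\sum_g(w_g^2-v_g^2)X_g\xi_g. \tag{3}
$$

*Proof.* We have $r=(M_w-M_v)\alpha$, so that $y=r-M_w\alpha$ by Lemma 1. Expanding the square gives

$$
\begin{aligned}
\langle y,M_w^{-1}y\rangle
&=\langle r,M_w^{-1}r\rangle-2\langle r,\alpha\rangle+\langle\alpha,M_w\alpha\rangle\\
&=\langle r,M_w^{-1}r\rangle-\langle r,\alpha\rangle+\langle\alpha,M_v\alpha\rangle .
\end{aligned}
$$

By (2), the left side is $2f(w)-\|w\|^2$ and the last term is $2f(v)-\|v\|^2$. Since $\langle r,\alpha\rangle=\sum_g(w_g^2-v_g^2)\|\xi_g\|^2$, this is (3). ∎

### 3.1 Derivatives and landscape of the projected function $f$

A point $v$ is *stationary* if $\nabla f(v)=0$. It is a *strict saddle* if, in addition, $\nabla^2f(v)$ has a negative eigenvalue. Let $J\triangleq\{g:v_g\neq0\}$, list the groups of $J$ first, and define

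$$
K\triangleq(v_gX_g^\top X_hv_h)_{g,h\in J},\qquad
W\triangleq\mathrm{Id}-\lambda(K+\lambda\,\mathrm{Id})^{-1},\qquad
C\triangleq\frac{\|y\|}{\lambda}\max_g\|X_g\|.
$$

Let $\hat\sigma$ be the smallest eigenvalue of $K$, and let $U$ be the block diagonal matrix whose blocks are the columns $\xi_g$ for $g\in J$. When $J$ or its complement is empty, the corresponding blocks and terms below are omitted.

**Theorem 2** (Poon and Peyré [1, Theorem 3]).

*(i) The function $f$ is $C^\infty$ on $\mathbb R^k$. At every $v$, one has $\nabla f(v)=\big(v_g(1-\|\xi_g\|^2)\big)_g$ and*

$$
\nabla^2f(v)=\begin{pmatrix}\operatorname{diag}(1-\|\xi_g\|^2)_{g\in J}+4U^\top WU&0\\0&\operatorname{diag}(1-\|\xi_g\|^2)_{g\notin J}\end{pmatrix}. \tag{4}
$$

*(ii) At every $v$, one has $\max_g\|\xi_g\|\le C$ and $\|\nabla^2f(v)\|\le1+3C^2$.*

*(iii) Every stationary point is a global minimum or a strict saddle.*

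*(iv) At a stationary point, every eigenvalue $\mu$ of $\nabla^2f(v)$ satisfies*

$$
\min\Big(4\Big(1-\frac{\lambda}{\lambda+\hat\sigma}\Big),\ \min_{g\notin J}\big(1-\|\xi_g\|^2\big)\Big)\le\mu\le4 .
$$

*Proof.* (i) The entries of $M_v^{-1}$ are rational functions of $v$ with denominator $\det M_v>0$. They are therefore $C^\infty$, and so is $f$, by (2).

Let $B\triangleq(v_gX_g)_{g\in J}$, so that $K=B^\top B$ and $M_v=\lambda\,\mathrm{Id}+BB^\top$. From $B^\top M_v=(K+\lambda\,\mathrm{Id})B^\top$ we get

$$
B^\top M_v^{-1}B=(K+\lambda\,\mathrm{Id})^{-1}K=W.
$$

Take $w=v+d$ in (3). As $d\to0$,

$$
w_g^2-v_g^2=2v_gd_g+d_g^2,\qquad r=2BUd_J+O(\|d\|^2),\qquad M_w^{-1}=M_v^{-1}+O(\|d\|).
$$

Hence

$$
f(v+d)=f(v)+\sum_gv_gs_gd_g+\frac12\Big(\sum_gs_gd_g^2+4\langle d_J,U^\top WUd_J\rangle\Big)+O(\|d\|^3).
$$

By uniqueness of the Taylor expansion, this gives the gradient and (4).

(ii) Lemma 1 and $M_v\succeq\lambda\,\mathrm{Id}$ give $\|\alpha\|\le\|y\|/\lambda$, so $\|\xi_g\|\le C$. The eigenvalues of $W$ are $1-\lambda/(\lambda+\sigma)$, where $\sigma\ge\hat\sigma\ge0$ runs over those of $K$. Therefore

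$$
0\preceq\Big(1-\frac\lambda{\lambda+\hat\sigma}\Big)U^\top U\preceq U^\top WU\preceq U^\top U=\operatorname{diag}(\|\xi_g\|^2)_{g\in J}. \tag{5}
$$

Inserting this in (4) yields $(1-C^2)\,\mathrm{Id}\preceq\nabla^2f(v)\preceq(1+3C^2)\,\mathrm{Id}$, which implies the norm bound.

(iii) Let $v$ be stationary. By (i), this means that $s_g=0$ for all $g\in J$. If some $s_g$ is negative, then $g\notin J$, so $s_g$ is an eigenvalue of (4) and $v$ is a strict saddle. Otherwise all $s_g$ are non-negative. Dropping the non-negative last term of (3) and using $s_gv_g^2=0$, we obtain

$$
f(w)-f(v)\ge\frac12\sum_gs_gw_g^2\qquad\text{for all }w\in\mathbb R^k. \tag{6}
$$

The right side is non-negative, so $v$ is a global minimum.

(iv) At a stationary point, $\|\xi_g\|=1$ for $g\in J$. Thus $U^\top U=\mathrm{Id}$, and the upper block of (4) is $4U^\top WU$. By (5), its eigenvalues lie between $4(1-\lambda/(\lambda+\hat\sigma))$ and $4$. The remaining eigenvalues are the numbers $1-\|\xi_g\|^2\le1$ for $g\notin J$. ∎

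**Remark 1** (Back to the group Lasso). The proof did not use $(\mathcal P_\lambda)$. The link with it is the identity

$$
G(u,v)-\Phi(v\odot_{\mathcal G}u)=\frac12\sum_g(|v_g|-\|u_g\|)^2,
$$

valid for all pairs $(u,v)$. Every $\beta$ has a factorization with $v_g=\|u_g\|=\|\beta_g\|^{1/2}$, for which the right side vanishes. Hence $\min f=\min\Phi$, and each global minimum $v$ of $f$ yields the solution $v\odot_{\mathcal G}u$ of $(\mathcal P_\lambda)$. Conversely, each solution $\beta^\star$ yields the global minimum $(\|\beta_g^\star\|^{1/2})_g$ of $f$.

**Remark 2** (Curvature controls suboptimality). Inequality (6) holds at every stationary point. At a strict saddle, the smallest eigenvalue of the Hessian is $-\delta\triangleq\min_gs_g$. Choosing $w_g=\|\beta^\star_g\|^{1/2}$ in (6) gives

$$
f(v)-\min f\le\frac\delta2\sum_g\|\beta_g^\star\|.
$$

So a saddle with weak negative curvature is nearly optimal. For a related estimate in the trace norm setting, see [12, Proposition 11].

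**Remark 3** (Example). Take $m=n=1$, $X=1$ and $|y|>\lambda$, so that $f(v)=\frac{v^2}2+\frac{y^2}{2(\lambda+v^2)}$. The origin is a strict saddle, with $f''(0)=1-y^2/\lambda^2$. The global minima satisfy $v^2=|y|-\lambda$, and there $f''(v)=4(1-\lambda/(\lambda+v^2))$. Both terms of the lower bound in (iv) are thus attained, and the upper bound $4$ is approached as $\lambda\to0$.

## 4 Conclusion

Identity (3) contains both the local and the global parts of the theorem of Poon and Peyré. Its first term gives the gradient and the diagonal part of the Hessian. Its second term gives the matrix $4U^\top WU$ near $v$, and its non-negativity excludes spurious minima. The computation is specific to the quadratic loss with $\lambda>0$, which is the setting of that theorem.

## Appendix A. Additional results for functions on matrices

Let $\mathcal A:\mathbb R^{n\times p}\to\mathbb R^m$ be linear. For the trace norm, the projected function of [1] is defined for $V\in\mathbb R^{n\times n}$ by

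$$
f(V)\triangleq\min_{Z\in\mathbb R^{n\times p}}\ \frac12\|V\|_F^2+\frac12\|Z\|_F^2+\frac1{2\lambda}\|\mathcal A(VZ)-y\|^2 .
$$

Its landscape is not analyzed in [1]. The next statement can also be derived from convexity and [7, Theorem 2.1], and an analogue for the unprojected factorization appears in [12]. The rank-one perturbation used below is the standard one, as in [7].

**Proposition 1.** *This function is $C^\infty$, and each of its stationary points is a global minimum or a strict saddle.*

*Proof.* The proof of Lemma 1 applies unchanged to the linear map $A_V:Z\mapsto\mathcal A(VZ)$, for which $M_Vz=\lambda z+\mathcal A(VV^\top\mathcal A^*z)$. In particular, $f$ is $C^\infty$. Set

$$
\alpha=-M_V^{-1}y,\qquad \Xi\triangleq\mathcal A^*\alpha,\qquad S\triangleq\mathrm{Id}-\Xi\,\Xi^\top .
$$

Given a second matrix $V'$, let $D\triangleq V'V'^\top-VV^\top$ and $r\triangleq(M_{V'}-M_V)\alpha=\mathcal A(D\Xi)$. Then $\langle r,\alpha\rangle=\langle D,\Xi\,\Xi^\top\rangle$ and $\|V'\|_F^2-\|V\|_F^2=\operatorname{tr}D$. The computation of Theorem 1 therefore gives

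$$
f(V')-f(V)=\frac12\langle S,D\rangle+\frac12\langle r,M_{V'}^{-1}r\rangle. \tag{7}
$$

The last term is $O(\|V'-V\|_F^2)$, so $\nabla f(V)=SV$.

Suppose that $SV=0$. If $S\succeq0$, then $\langle S,D\rangle=\langle S,V'V'^\top\rangle\ge0$ for all $V'$, and $V$ is a global minimum by (7).

Otherwise, $Sa=-\delta a$ for some unit vector $a$ and some $\delta>0$. Then $a^\top V=-\delta^{-1}a^\top SV=0$. The square matrix $V$ is thus singular, and $Vb=0$ for some unit vector $b$. For $V'=V+t\,ab^\top$ we have $D=t^2aa^\top$, and (7) becomes $f(V')-f(V)=-\delta t^2/2+O(t^4)$. Hence $V$ is a strict saddle. ∎
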